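# Analysis of BDDC preconditioners on minimum-cut partitions of polytopal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition number bounds for Balancing Domain Decomposition by Constraints (BDDC) are proved under geometric assumptions on the subdomains, whereas subdomains are usually obtained by minimising an edge cut. We derive bounds from the optimality of the partition alone. We consider hybrid discretisations of the Poisson problem on regular quasi-uniform polytopal meshes, with one constraint per coarse face and a target of $n=(H/h)^d$ cells per subdomain. In two dimensions, the condition number is $O((1+\ln n)^4)$ for every exact solution of the balanced minimum-cut problem with a fixed positive imbalance tolerance, when connected components are taken as subdomains. It is $O((1+\ln n)^2)$ for every partition that is locally optimal for the cut with a quadratic size penalty, and such a partition can be computed in polynomial time. In three dimensions, locally optimal partitions satisfy uniform trace and Poincaré inequalities and give the bound $O(H/h)$. This exponent cannot be lowered: for each $\zeta<1$, there is a regular mesh family whose unique optimal partitions give a condition number of order at least $(H/h)^\zeta$.

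## 1. Introduction

Hybrid methods, such as the Hybrid High-Order (HHO) and Hybridizable Discontinuous Galerkin (HDG) methods [3, 5], place polynomial unknowns on the cells and faces of a general polytopal mesh. To solve the resulting systems in parallel, the cells are grouped into subdomains. On unstructured meshes this task is normally left to a graph partitioner such as METIS [10]. The partitioner sees only the adjacency graph of the cells, and tries to cut few faces while keeping the parts balanced.

The theory of the BDDC preconditioner [7] starts instead from the shape of the subdomains. Badia, Droniou, Manyer and Tushar [1], building on the discrete trace theory of [2], proved the bound $C(1+\ln(H/h))^2$ for hybrid methods on polytopal meshes. Their constant depends on a cone condition for each subdomain, on its number of neighbours and on the shape of its coarse faces. A graph partitioner is not asked to control any of these quantities.

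This gap has been approached from both sides. For conforming elements in the plane, Klawonn, Rheinbach and Widlund [11] and Dohrmann, Klawonn and Widlund [8] weakened the geometric assumptions to John or Jones conditions, which remain hypotheses on the partition. Others have changed the objective of the partitioner to favour well-shaped subdomains [6]. To our knowledge, it was not known whether minimising the cut is itself enough.

In this work, we show that the answer depends on the dimension. For the Poisson problem on regular quasi-uniform meshes, and with no assumption on the shape of the subdomains, we obtain the following bounds for the preconditioner of [1].

| Partition | $d=2$ | $d=3$ |
|---|---|---|
| Balanced minimum cut (Definition 1.3) | $\kappa\lesssim(1+\ln\frac Hh)^4$ | examples with $\kappa\gtrsim(\frac Hh)^\zeta$, for any $\zeta<1$ |
| Locally optimal penalised cut (Definition 1.4) | $\kappa\lesssim(1+\ln\frac Hh)^2$ | $\kappa\lesssim\frac Hh$, and the same examples |

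These results concern exact minimisers or local optima, and not the raw output of a heuristic. In the plane, however, any partition can be improved to a locally optimal one in polynomial time.

Our comparison arguments are modelled on the regularity theory of quasiminimal sets [4] and minimal clusters [12, 14]. Two features call for new arguments. First, the number of parts is unbounded and the cut is only comparable to the surface area. We bound the number of parts that meet a ball by a bootstrap on their sorted volumes, which uses neither blow-up nor a monotonicity formula. Second, under a hard balance constraint, restoring the sizes can cost as much as a local improvement gains, so comparison does not exclude bottlenecks. We show that only logarithmically many can occur, and develop a planar trace theory that tolerates them.

Section 1.1 sets out the notation and the two partitioning problems. Section 2 establishes the geometry of optimal partitions, and Section 3 the trace and lifting estimates. The upper and lower bounds on the condition number are Theorems 4.2 and 4.3. Section 5 discusses their application.

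### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Let $(\mathcal T_h,\mathcal F_h)$ be a mesh of $\Omega$ with $N$ cells, and let $\mathcal F_t$ be the set of faces of a cell $t$. We fix points $x_t\in t$ and $x_f\in f$, called centroids.

**Assumption 1.1 (Mesh regularity).** The mesh is regular in the sense of [5, Definition 1.9] and quasi-uniform. If $d=2$, its cells are simple polygons.

We fix a target size $n\in[1,N]$ and set
$$R=n^{1/d},\qquad H=Rh,\qquad L=1+\ln R.$$
All our estimates are invariant under dilation, so we take the largest cell diameter to be $h=1$. Cells and faces then have measure $\simeq1$, and each cell has $\lesssim1$ faces. Hidden constants may depend on the shape of $\Omega$, the mesh regularity, the polynomial degree $k$ and the tolerance $\varepsilon$ below. They never depend on $N$, $n$ or the number of parts.

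A hybrid function $\underline v$ consists of polynomials $v_t$ and $v_f$ of degree at most $k$, with means $\overline v_t$ and $\overline v_f$. We set
$$|\underline v|_{1,t}^2=\|\nabla v_t\|_{L^2(t)}^2+\sum_{f\in\mathcal F_t}h_t^{-1}\|v_f-v_t\|_{L^2(f)}^2 .$$
Summing over the cells of a set $T$, or over all cells, defines $|\underline v|_{1,h,T}^2$ and $|\underline v|_{1,h}^2$. The trace and Poincaré inequalities on a cell [5, Chapter 1] give
$$|\overline v_f-\overline v_t|+\|v_f-\overline v_f\|_{L^2(f)}\lesssim|\underline v|_{1,t}\qquad\forall f\in\mathcal F_t.\tag{1.1}$$

For a set $A$ of cells, $|A|$ is its cardinality and $p(A)$ is the number of faces on its boundary, including those on $\partial\Omega$. For disjoint sets, $e(A,A')$ is the number of faces between them. Connectedness is always through faces. The isoperimetric inequality and the trace inequality in $BV(\Omega)$ give
$$|A|^{(d-1)/d}\lesssim p(A)\lesssim e(A,\mathcal T_h\setminus A)\qquad\text{if }|A|\le N/2.\tag{1.2}$$
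We write $B_r$ for the set of cells with centroid within distance $r$ of a given point. Adjacent centroids are at distance at most 2, so for every set $S$ of cells and all $r,s>0$,
$$\int_r^{r+s}e(S\cap B_\varrho,\mathcal T_h\setminus B_\varrho)\,d\varrho\lesssim|S\cap B_{r+s}|.\tag{1.3}$$

**Lemma 1.2 (Chopping).** Let $S$ be a set of cells and $v\ge1$.

1. $S$ can be split into sets of at most $v$ cells by cutting $\lesssim|S|v^{-1/d}$ faces.
2. If $v\le|S|$, there is $X\subset S$ with $v\le|X|\le2v$ and $e(X,S\setminus X)\lesssim v^{(d-1)/d}$.

*Proof.* For (1), use single cells if $v\lesssim1$. Otherwise, group the centroids by a randomly shifted grid of side $cv^{1/d}$, with $c$ small. Each face is cut with probability $\lesssim v^{-1/d}$.

For (2), order these sets $Y$ by increasing $e(Y,S\setminus Y)/|Y|$, and take the shortest initial union with at least $v$ cells. ∎

Given a partition $\mathcal T_H$ of the cells into subdomains, an *interface face* is a face between two subdomains. Let $\Sigma$ be the set of interface faces together with the faces on $\partial\Omega$. Let $\operatorname{cut}(A)$ be the number of interface faces with both cells in $A$, and set
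$$q(A)=\sum_{T\in\mathcal T_H}e(A\cap T,T\setminus A).$$
Thus $q(A)$ counts the additional faces that must be cut to detach $A$.

**Definition 1.3 (Balanced minimum cut).** Let $\varepsilon\in(0,1)$, and let $P$ be an integer with $N\le(1-\varepsilon)Pn$. Take an assignment of the cells to $P$ parts, each with at most $n$ cells, that minimises the number of faces between different parts. The connected components of its parts form a *balanced minimum-cut partition*.

The second problem replaces the constraint by a penalty and leaves the number of parts free:
$$\mathcal J(\mathcal T_H)=\operatorname{cut}(\mathcal T_h)+\gamma\sum_{T\in\mathcal T_H}|T|^2,\qquad\gamma=R^{-d-1}.$$
This is the constant Potts model of graph clustering [16].

**Definition 1.4 (Local optimality).** A partition is *locally optimal* if, for all subdomains $T\ne T'$ and all $A\subset T$,
$$q(A)\ge\gamma|A||T|\quad\text{when }|A|\le|T|/2,\tag{1.4}$$
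$$e(A,T')\le q(A)+2\gamma|A||T'|.\tag{1.5}$$
If $d=3$, we also require
$$\operatorname{cut}(S)\le q(S)+\gamma|S|^2\qquad\forall S\subset\mathcal T_h.\tag{1.6}$$

If one of these conditions fails, then $\mathcal J$ is lowered by, respectively, making $A$ a new subdomain, moving $A$ to $T'$, or making $S$ a new subdomain. In particular, every minimiser of $\mathcal J$ is locally optimal.

## 2. Geometric estimates for optimal partitions

**Theorem 2.1 (Regularity of locally optimal partitions).** Let $d\in\{2,3\}$ and let $\mathcal T_H$ be locally optimal. Each subdomain $T$ is connected, with $|T|\simeq n$ and $\operatorname{diam}T\lesssim R$. A ball of radius $r\in[1,R]$ meets $\lesssim1$ subdomains and $\lesssim r^{d-1}$ faces of $\Sigma$. Moreover,
$$p(A)+|A|/R\lesssim q(A)\qquad\forall A\subset T\text{ with }|A|\le|T|/2.\tag{2.1}$$

For balanced partitions we count the sets on which an inequality like (2.1) fails. A *$\delta$-lobe* is a nonempty connected subset $A$ of a subdomain with $q(A)\le\delta p(A)$. A connected subdomain is itself a lobe.

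**Definition 2.2 (Tame partition).** Let $d=2$ and $m\ge1$. A partition into connected subdomains is *$m$-tame*, with constants $C_*$ and $\delta$, if:

- **(T1)** every subdomain has diameter at most $C_*R$;
- **(T2)** a ball of radius $r\in[1,R]$ meets at most $C_*r$ faces of $\Sigma$;
- **(T3)** a ball of radius $R$ meets at most $m$ members of any family of disjoint $\delta$-lobes.

By covering, (T2) and (T3) extend to radii $\lesssim R$, up to constant factors.

**Theorem 2.3 (Optimal planar partitions are tame).** Let $d=2$. Locally optimal partitions are $m$-tame with $m\lesssim1$, and balanced minimum-cut partitions are $m$-tame with $m\lesssim L$. In both cases $C_*\lesssim1$ and $\delta\gtrsim1$.

### 2.1. Proof of Theorem 2.1

Set $\theta=(d-1)/d$. We use De Giorgi's iteration in the following form. Let $y\ge0$ be nondecreasing, with $y(r)^\theta\le\Lambda y(r+s)/s$ whenever $r,s>0$ and $r+s\le r_0$. Then there is $c_d>0$ such that
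$$y(r_0)\le c_d(r_0/\Lambda)^d\quad\Longrightarrow\quad y(r_0/2)=0.\tag{2.2}$$
Indeed, $Y_i=(\Lambda/r_0)^d\,y(r_0(1+2^{-i})/2)$ satisfies $Y_{i+1}\le(2^{i+2}Y_i)^{1/\theta}$, and so tends to zero if $Y_0$ is small.

*Step 1: comparison inequalities.* By (1.4), $T$ is connected. If $|T|\ge4$, apply (1.4) to the set given by Lemma 1.2(2) with $v=|T|/4$. This gives $\gamma|T|^2\lesssim|T|^\theta$, so $|T|\lesssim n$. Summing (1.5) over the subdomains then yields
$$e(A,T')\le q(A)+C|A|/R\qquad\text{for every }A\text{ disjoint from }T'.\tag{2.3}$$
We also have
$$\operatorname{cut}(S)\lesssim q(S)+|S|/R\qquad\text{if }|S|\lesssim n.\tag{2.4}$$
For $d=3$, this follows from (1.6). For $d=2$, consider the connected components of the sets $S\cap T$. Their adjacency graph is planar, so it can be oriented with out-degrees at most 5. Applying (2.3) to the tail of each edge and summing gives (2.4).

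Taking $S=B_{r+2}$ in (2.4) proves the bound on $\Sigma$. The remaining claims are immediate if $R\lesssim1$. We therefore assume that $R$ is large, and fix $R_0\simeq R$ with $|B_{R_0}|\le N/2$ for every centre.

*Step 2: number of subdomains in a ball.* Fix a centre, and let $y_1\ge y_2\ge\cdots$ be the numbers $|T\cap B_r|$ in decreasing order. Set
$$v_j(r)=\sum_{i>j}y_i,\qquad a_j(r)=\sum_{i>j}y_i^\theta.$$
Both are nondecreasing in $r$. We claim that, for $1\le j'\le j$ and $r+s\le R_0$,
$$a_j(r)\lesssim\frac{j'v_j(r+s)+v_{j'}(r+s)}{s}.\tag{2.5}$$

Number the subdomains by decreasing share of $B_{r+s}$. For $\varrho\in[r,r+s]$, let $S_j=\bigcup_{i>j}T_i\cap B_\varrho$ and $z_j=e(S_j,\mathcal T_h\setminus B_\varrho)$, so that $q(S_j)\le z_j$. By (1.3), we can choose $\varrho$ with $z_j\lesssim v_j(r+s)/s$ and $z_{j'}\lesssim v_{j'}(r+s)/s$. Applying (1.2) to each set $T_i\cap B_\varrho$ with $i>j$ gives
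$$a_j(r)\lesssim z_j+\sum_{i\le j'}e(S_j,T_i)+\operatorname{cut}(S_{j'}).$$
Now (2.3) and (2.4) prove (2.5).

For $i>2j$ we have $y_i^\theta\le a_j/j$. Therefore
$$v_{2j}\le j^{-1/(d-1)}a_j^{d/(d-1)}.\tag{2.6}$$

Suppose that $v_j(r)\lesssim R^dj^{-\nu}$ for all $j\ge1$, at some radius $r\le R_0$ with $r\simeq R$. Taking $j'=\lceil j^{\nu/(1+\nu)}\rceil$ in (2.5) gives $a_j(r/2)\lesssim R^{d-1}j^{-\nu^2/(1+\nu)}$. By (2.6), $v_j(r/2)\lesssim R^dj^{-\nu'}$, where
$$\nu'=\frac1{d-1}\Big(1+\frac{d\nu^2}{1+\nu}\Big),\qquad \nu'-\nu=\frac{\nu^2-(d-2)\nu+1}{(d-1)(1+\nu)}\ge\frac15 .$$
The last inequality uses $d\le3$.

We start from $\nu=0$ and $r=R_0$. After twenty steps, $v_j(R_1)\lesssim R^dj^{-4}$ with $R_1\simeq R$. Since $v_j^\theta\le a_j$, (2.5) with $j'=j$ lets us apply (2.2) to $y=v_j$ with $\Lambda\simeq j$. As $4>d$, we get $v_j(R_1/2)=0$ for some $j\lesssim1$. Hence every ball of radius $\lesssim R$ meets $\lesssim1$ subdomains.

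*Step 3: conclusion.* Centre the balls at the centroid of a cell of $T$, and let $y(r)=|T\cap B_r|$. For $A=T\cap B_\varrho$ with $\varrho\le R_0$, Step 2, (1.2) and (2.3) give
$$|A|^\theta\lesssim p(A)\lesssim q(A)+|A|/R.\tag{2.7}$$
Choosing $\varrho$ by (1.3), we obtain $y(r)^\theta\lesssim y(r+s)/s$. Since $y(R_0/2)\ge1$, (2.2) forces $y(R_0)\gtrsim n$.

Thus $|T|\simeq n$. As $T$ is connected and has $\gtrsim n$ cells within distance $R_0$ of each of its cells, $\operatorname{diam}T\lesssim R$. It follows that $T$ has $\lesssim1$ neighbours, so (2.7) holds for every $A\subset T$ with $|A|\le|T|/2$. Finally, (1.4) gives $|A|/R\lesssim q(A)$, which proves (2.1). ∎

### 2.2. Proof of Theorem 2.3

For a locally optimal partition and small $\delta$, (2.1) shows that a lobe contains more than half of its subdomain. The result then follows from Theorem 2.1.

Consider now a balanced minimum-cut partition. We may assume that $n$ is large, since otherwise (T1)–(T3) are trivial.

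*Step 1: comparison inequalities.* If some cells are withdrawn from their parts, the least loaded part has at most $N/P\le(1-\varepsilon)n$ cells. Withdrawn clusters of at most $\varepsilon n$ cells can therefore always be reinserted, one at a time.

Withdraw a set $S$, chop it by Lemma 1.2(1) if necessary, and reinsert it. Minimality gives
$$\operatorname{cut}(S)\le q(S)+C|S|/R,\qquad\text{and}\qquad\operatorname{cut}(S)\le q(S)\ \text{ if }|S|\le\varepsilon n.\tag{2.8}$$
The first inequality, with $S=B_{r+2}$, proves (T2).

Next, let $A$ be nonempty and disjoint from a subdomain $T'$. Move $A$ to the part containing $T'$. This raises the cut by at most $q(A)-e(A,T')$. To restore the balance, withdraw from that part the set given by Lemma 1.2(2) with $v=|A|$, then chop and reinsert it. We obtain
$$e(A,T')\le q(A)+C|A|^{1/2}\qquad\text{if }|A|\lesssim n.\tag{2.9}$$

*Step 2: proof of (T1).* Centre the balls at the centroid of a cell of $T$, and suppose that $T\not\subset B_{2R}$. Write $|T\cap B_{2R}|=\mu R^2$. We show that $\mu\gtrsim1$, and may assume $\mu\le1/2$.

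By (1.3), there is $\varrho\in[R,2R]$ such that $A=T\cap B_\varrho$ has $q(A)\lesssim\mu R$. The set $A$ contains a chain of cells of diameter $\gtrsim R$. Hence
$$R\lesssim p(A)\lesssim q(A)+\sum_{T'\ne T}e(A,T').$$
Fix $\sigma\in(0,1)$, and split the subdomains $T'$ adjacent to $A$ into two groups.

If $\operatorname{diam}T'\ge\sigma R$, take a point on a face between $A$ and $T'$. Every circle of radius less than $\sigma R/2$ about this point meets both $T$ and $T'$, and so meets $\partial T'$. By (T2), there are $\lesssim1/\sigma$ such subdomains. By (2.9), each has $e(A,T')\lesssim\sqrt\mu\,R$.

Let $X$ be the union of the remaining ones. Each satisfies $|T'|\lesssim(\operatorname{diam}T')^2\lesssim\sigma R\,p(T')$, so $|X|\lesssim\sigma R^2$ by (T2). Since $q(X)=0$, (2.9) gives $e(X,T)\lesssim\sqrt\sigma\,R$.

Altogether, $1\lesssim\sqrt\mu/\sigma+\sqrt\sigma$. A small fixed $\sigma$ gives $\mu\gtrsim1$. As $T$ is connected and $|T|\le R^2$, (T1) follows.

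*Step 3: proof of (T3).* Call a set *small* if it has at most $\varepsilon n/2$ cells, and *large* otherwise. Consider disjoint lobes meeting a ball of radius $R$. By (T1), these lobes and their neighbouring subdomains cover $\lesssim n$ cells. Thus only $\lesssim1$ of the lobes, and $\lesssim1$ of the subdomains, are large.

Let $A\subset T$ be a small lobe. The small subdomains other than $T$ that are adjacent to $A$ can be packed into $\lesssim1$ small unions $Y$. For each of them, (2.8) with $S=A\cup Y$ gives $e(A,Y)\le q(A)$. Hence, by (1.2),
$$p(A)\lesssim q(A)+\sum_{T'\ne T,\ T'\text{ large}}e(A,T').$$
For small $\delta$, some large $T'\ne T$ therefore has $e(A,T')\ge c\,p(A)$, with $c>0$ independent of $\delta$. We also take $\delta\le c/4$.

Suppose that $j$ small lobes select the same $T'$ and satisfy $s\le p(A)<2s$. By (1.2), their union has $\lesssim js^2$ cells. Applying (2.9) to this union gives
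$$cjs\le2\delta js+C\sqrt j\,s,$$
so $j\lesssim1$. There are $\lesssim1$ choices of $T'$ and $\lesssim L$ dyadic values of $s$, which proves (T3). ∎

## 3. Trace and lifting estimates on tame partitions

A *broken* hybrid function $\underline u=(\underline u_T)_{T\in\mathcal T_H}$ consists of one hybrid function on each subdomain, vanishing on $\partial\Omega$. It has two values on each interface face. The *coarse face* $F$ between $T$ and $T'$ is the union of their common faces. It may be disconnected or very short.

The next theorem replaces the trace, lifting and face truncation estimates of [1, 2]. In this section $d=2$, and hidden constants may also depend on $C_*$ and $\delta$, but not on $m$.

**Theorem 3.1 (Estimate of the lifted jump).** Let $\mathcal T_H$ be $m$-tame. Let $\underline u$ be a broken hybrid function whose two traces have the same mean on each coarse face. Then there is a broken hybrid function $\underline v$ such that $v_{T,f}=u_{T',f}-u_{T,f}$ on each face $f$ between two subdomains $T$ and $T'$, and
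$$|\underline v|_{1,h}\lesssim mL\,|\underline u|_{1,h}.$$

### 3.1. Notations

Let $\widehat T$ be the surface obtained by gluing the cells of $T$ along their common faces only. It is a compact connected planar surface, whose boundary consists of $b_T$ disjoint cycles of faces.

All the faces that $T$ shares with a given neighbour lie on one boundary cycle. To see this, draw a Jordan curve that crosses two such faces and otherwise runs inside $T$ and that neighbour. A boundary cycle crosses this curve an even number of times, so it contains both faces or neither. The same holds when the neighbour is a component of $\mathbb R^2\setminus\overline\Omega$.

A *crosscut* $\pi$ is a simple path of $|\pi|$ inner faces of $\widehat T$ that meets the boundary exactly at its two distinct endpoints. Set $K=\lceil1/\delta\rceil$. A crosscut is a *neck* if its endpoints are not joined by a boundary path of at most $K|\pi|$ faces. Having no necks is a discrete form of the internal chord-arc condition; see [18].

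For $t\in T$, set $G_t=|\underline u_T|_{1,t}$, so that $\|G\|_{\ell^2}=|\underline u|_{1,h}$. Finally, let
$$\Psi(f,r)=\sum_{|x_t-x_f|\le r}\frac{G_t}{1+|x_t-x_f|}.$$

### 3.2. Proof of Theorem 3.1

We first establish four lemmas.

**Lemma 3.2 (Distance to necks and junctions).** There is a 1-Lipschitz function $\rho:\mathbb R^2\to[1,2R]$ such that:

1. $\rho\lesssim|\pi|$ on every neck $\pi$;
2. $\rho=1$ at each vertex where three or more faces of $\Sigma$ meet, and at some vertex of each boundary cycle;
3. $\sum_{t\in B_R}\rho(x_t)^{-2}\lesssim mL$ for every centre.

*Proof.* We take $\rho=1+\min(R,\operatorname{dist}(\cdot,Z))$ for a finite set $Z$. Property (3) holds as soon as each ball of radius $R$ contains $\lesssim m$ points of $Z$. Fix such a ball. By (T3), only $\lesssim m$ subdomains lie within distance $\lesssim R$ of it.

We first put in $Z$ the vertices required by (2). The boundaries of the subdomains that meet the ball form a plane graph with minimum degree at least 2 and with $\lesssim m$ regions. By Euler's formula, it has $\lesssim m$ vertices of degree at least 3. Distinct cycles of $\widehat T$ have distinct neighbours, and the adjacency graph of the subdomains is planar. Hence $\sum b_T\lesssim m$, the sum being over the subdomains that meet the ball.

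Next, fix $T$. Give each neck $\pi$ the closed disc of radius $(K+2)|\pi|$ centred at one of its endpoints. Go through the necks by increasing length, and select a neck if its disc is disjoint from those already selected. Add the selected centres to $Z$. Every disc meets a selected disc of no larger radius, which gives (1).

It remains to count the selected necks. At most $b_T$ of them have their centre on a cycle of at most $2K|\pi|$ faces, because such a cycle lies inside the disc. Cut $\widehat T$ along the other selected necks, say $j$ in number. They are disjoint, so the Euler characteristic becomes $2-b_T+j$. There are thus at least $2-b_T+j$ pieces.

From the centre of each of these necks, follow the boundary for $K|\pi|$ faces in either direction. The two paths have no common face, stay in the disc, and meet no other endpoint of a selected neck. Each therefore belongs to the piece on the corresponding side of $\pi$. Consequently every piece $A$ has $q(A)\le p(A)/K$, and is a lobe. By (T1) and (T3), the subdomains that meet the ball have $\lesssim m$ selected necks in total. ∎

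For a face $f$ on a boundary cycle of $\widehat T$, let $I(f,r)$ be the set of faces at most $r$ steps from $f$ on that cycle. In the next two lemmas, $\overline u_f$ denotes the mean of $u_{T,f}$.

**Lemma 3.3 (Local trace inequality).** There is $c_0\gtrsim1$ such that, for each integer $r$ with $1\le r\le\max(4,c_0\rho(x_f))$, the set $I=I(f,r)$ has $\simeq r$ faces and
$$\min_{c\in\mathbb R}\sum_{f'\in I}|\overline u_{f'}-c|\lesssim\sum_{t\in T,\ |x_t-x_f|\le4r}G_t .\tag{3.1}$$

*Proof.* By Lemma 3.2(2), the cycle has at least $\rho(x_f)-1$ faces, which gives the size of $I$. For $r\le4$, (3.1) follows from (1.1), since consecutive faces are joined by the $\lesssim1$ cells of $T$ around their common vertex.

Let $4<r\le c_0\rho(x_f)$. For $A\subset T$, colour each boundary face according to whether its cell is in $A$. Let $E$ be the set of faces between $A$ and $T\setminus A$, and let $N_A$ be the number of these lying within distance $3r$ of $x_f$. We claim that the minority colour occupies $\lesssim N_A$ faces of $I$.

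This is clear if $N_A\ge r$, so assume $N_A<r$. The set $E$ has even degree at each inner vertex of $\widehat T$. At a boundary vertex, its degree is odd exactly when the colour changes. We can therefore decompose $E$ into crosscuts and closed paths, no two of which share a face.

A crosscut $\pi$ of this decomposition that ends on $I$ has fewer than $r$ faces, since otherwise its first $r$ faces would be counted in $N_A$. All its faces are thus counted in $N_A$. For small $c_0$, Lemma 3.2(1) shows that $\pi$ is not a neck. Its endpoints are then joined by a boundary path $J_\pi$ of at most $K|\pi|$ faces.

Modulo 2, the function $\mathbf 1_A+\sum_\pi\mathbf 1_{J_\pi}$ does not change between consecutive faces of $I$. The colour is therefore constant on $I$ outside at most $KN_A$ faces, which proves the claim.

Apply the claim to $A=\{t\in T:\overline u_t>s\}$ and integrate over $s\in\mathbb R$. The integral of the minority count is the $\ell^1$ distance of the cell means along $I$ to their median. The integral of $N_A$ is a sum of differences $|\overline u_t-\overline u_{t'}|$ across faces. Now (1.1) gives (3.1). ∎

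**Lemma 3.4 (Oscillation along a boundary cycle).** Let $c_1=\min(c_0/4,1/32)$, and let $f,f'$ lie on the same boundary cycle of $\widehat T$.

1. If they are $r$ steps apart, with $1\le r\le c_1\rho(x_f)$, then $|\overline u_f-\overline u_{f'}|\lesssim\Psi(f,8r)+\Psi(f',8r)$.
2. In all cases, $|\overline u_f-\overline u_{f'}|\lesssim(mL)^{1/2}|\underline u_T|_{1,h,T}$.

*Proof.* We may set $G=0$ outside $T$. Let $a(f,r)$ be the average of the face means over $I(f,r)$. For $r$ as in Lemma 3.3, halving the radius repeatedly and using (3.1) gives
$$|\overline u_f-a(f,r)|\lesssim\Psi(f,4r).\tag{3.2}$$
In case (1) we have $I(f',r)\subset I(f,2r)$, so (3.1) gives $|a(f',r)-a(f,2r)|\lesssim\Psi(f,8r)$. Together with (3.2), this proves (1).

For (2), walk from $f_0=f$ to $f'$ along the cycle. From $f_i$, advance by $r_i=\max(1,\lfloor c_1\rho(x_{f_i})\rfloor)$ steps, the last advance being possibly shorter. Since $\rho$ is Lipschitz, $r_i\lesssim r_{i+1}\le3r_i$, and $\rho\simeq r_i$ within distance $16r_i$ of $x_{f_i}$. Applying (3.1) on $I(f_i,4r_i)$ gives
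$$|a(f_i,r_i)-a(f_{i+1},r_{i+1})|\lesssim\sum_{|x_t-x_{f_i}|\le16r_i}\frac{G_t}{\rho(x_t)}.$$

A given cell $t$ occurs for $\lesssim1$ indices $i$. Indeed, the corresponding full advances are disjoint paths of $\simeq\rho(x_t)$ faces in a ball of radius $\lesssim\rho(x_t)$, and (T2) applies. The sum over $i$ is therefore $\lesssim\sum_{t\in T}G_t/\rho(x_t)$. By the Cauchy–Schwarz inequality and Lemma 3.2(3), this is $\lesssim(mL)^{1/2}|\underline u_T|_{1,h,T}$.

At the two ends of the walk, (3.2) and the Cauchy–Schwarz inequality give terms $\lesssim L^{1/2}|\underline u_T|_{1,h,T}$. ∎

Let $\mathcal D$ be the set of dyadic squares $D$, of side $2^j\ge1$, that contain the centroid of some $f\in\Sigma$ with $2^j\le\rho(x_f)$. Define $\chi_D\in\ell^2(\mathcal T_h)$ by $\chi_D(t)=2^{-j}$ if $\operatorname{dist}(x_t,D)\le2^j$, and $\chi_D(t)=0$ otherwise.

**Lemma 3.5 (Multiscale sum bound).** The function $G^*=\sum_{D\in\mathcal D}\langle G,\chi_D\rangle\chi_D$ satisfies $\|G^*\|_{\ell^2}\lesssim\|G\|_{\ell^2}$.

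*Proof.* It suffices to bound the Gram matrix of the $\chi_D$. Consider its block between two levels $i\le j$. Its entries are $\lesssim2^{i-j}$, and each square of level $i$ interacts with $\lesssim1$ squares of level $j$.

By Lemma 3.2(2), each square of level $i$ has $\gtrsim2^i$ faces of $\Sigma$ within distance $2^{i+1}$. By (T2), each square of level $j$ thus interacts with $\lesssim2^{j-i}$ squares of level $i$. The Schur test bounds the norm of the block by $C2^{(i-j)/2}$, which is summable in $j-i$. ∎

*Proof of Theorem 3.1.* Fix $T$. On $\partial T$, let $w_f=u_{T',f}-u_{T,f}$ on interface faces and $w_f=0$ on $\partial\Omega$. Set $M_T=\max_f|\overline w_f|$.

The function $w$ has zero mean on each coarse face, and that coarse face lies on one cycle of $\widehat T$ and on one cycle of $\widehat{T'}$. Lemma 3.4(2) therefore gives
$$M_T^2\lesssim mL\sum_{\operatorname{dist}(x_t,T)\le CR}G_t^2 .$$
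For $t\in T$, define $g(t)=G^*(t)+M_T/\rho(x_t)$. Cover $\Omega$ by balls of radius $R$ with bounded overlap. Lemmas 3.2(3) and 3.5 give
$$\|g\|_{\ell^2}\lesssim mL\,\|G\|_{\ell^2}.\tag{3.3}$$

We show that $g$ acts as an upper gradient, in the sense of [9], for the boundary data. Let $t_1,\dots,t_l$ be a chain of distinct adjacent cells of $T$, and let $f\in\mathcal F_{t_1}$ and $f'\in\mathcal F_{t_l}$ lie on $\partial T$. We claim that
$$|\overline w_f-\overline w_{f'}|\le C_1\sum_{i=1}^lg(t_i).\tag{3.4}$$
Note that $|x_{t_i}-x_f|\le i$. Let $c_2>0$ be a small constant.

If $l\ge c_2\rho(x_f)$, the first $\lceil c_2\rho(x_f)\rceil$ cells give $\sum_iM_T/\rho(x_{t_i})\gtrsim M_T$, and (3.4) follows.

Suppose that $l<c_2\rho(x_f)$. The faces of the cells $t_i$ contain a simple path in $\widehat T$ of $\lesssim l$ faces from an endpoint of $f$ to an endpoint of $f'$. It consists of boundary faces and crosscuts, and for small $c_2$ none of these crosscuts is a neck. Hence $f$ and $f'$ are $\lesssim l$ steps apart on a boundary cycle.

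By Lemma 3.2(2), exactly two faces of $\Sigma$ meet at each vertex between them. So either both faces lie on $\partial\Omega$, and (3.4) is trivial, or the same path joins them on the boundary of a neighbour $\widehat{T'}$. In the second case, Lemma 3.4(1), applied in both subdomains, gives
$$|\overline w_f-\overline w_{f'}|\lesssim\Psi(f,Cl)+\Psi(f',Cl).$$

Let $D_j$ be the dyadic square of side $2^j$ containing $x_f$. For $1\le2^j<2Cl$ and small $c_2$, this square belongs to $\mathcal D$. Moreover, $\chi_{D_j}=2^{-j}$ on the first $\min(l,2^j)\gtrsim2^j$ cells of the chain. Thus
$$\Psi(f,Cl)\lesssim\sum_{1\le2^j<2Cl}\langle G,\chi_{D_j}\rangle\lesssim\sum_{i=1}^lG^*(t_i).$$
The same bound holds at $f'$, which proves (3.4).

For $t\in T$, let $V_t$ be the minimum of $\overline w_f+C_1\sum_ig(t_i)$ over all faces $f\subset\partial T$ and all chains in $T$ from the cell of $f$ to $t$. For adjacent cells, $|V_t-V_{t'}|\le C_1\max(g(t),g(t'))$. If $f\in\mathcal F_t$ lies on $\partial T$, then (3.4) gives $\overline w_f\le V_t\le\overline w_f+C_1g(t)$.

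Define $\underline v_T$ to be $V_t$ in each cell, $(V_t+V_{t'})/2$ on each inner face, and $w_f$ on $\partial T$. Then
$$|\underline v_T|_{1,h,T}^2\lesssim\sum_{t\in T}g(t)^2+\sum_{f\subset\partial T}\|w_f-\overline w_f\|_{L^2(f)}^2 .$$
Summing over $T$ and using (3.3) and (1.1) completes the proof. ∎

## 4. BDDC preconditioner

### 4.1. Functional setting and the condition number estimates

We consider a hybrid discretisation of the Poisson problem with homogeneous Dirichlet conditions. Its symmetric local forms $a_t$ define an energy seminorm $\|\cdot\|_{\mathcal A}$ on broken hybrid functions.

**Assumption 4.1.** For every cell, $a_t(\underline v,\underline v)\simeq|\underline v|_{1,t}^2$.

As in [1], we use three nested spaces of broken functions:

- $\widetilde U_h$, whose two traces have the same mean on each coarse face;
- $\widehat U_h$, whose two traces coincide;
- $U_{h,0}$, whose traces vanish on the interface.

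The corresponding operators are $\widetilde{\mathcal A}_h$, $\widehat{\mathcal A}_h$ and $\mathcal A_{h,0}$. They are positive definite when the subdomains are connected.

The operator $\mathcal Q_h:\widetilde U_h\to\widehat U_h$ averages the two traces with weights $1/2$, and extends the result into the subdomains with minimal energy. The preconditioner is
$$\mathcal B_h=\mathcal Q_h\widetilde{\mathcal A}_h^{-1}\mathcal Q_h^\top+\mathcal A_{h,0}^{-1}.$$
Its condition number is given by the standard identity (compare [13])
$$\kappa\doteq\kappa(\mathcal B_h\widehat{\mathcal A}_h)=\sup_{0\ne\underline u\in\widetilde U_h}\frac{\|\mathcal Q_h\underline u\|_{\mathcal A}^2}{\|\underline u\|_{\mathcal A}^2}.\tag{4.1}$$
Indeed, $\mathcal B_h\widehat{\mathcal A}_h$ is the identity on $U_{h,0}$. On the orthogonal complement it equals $\mathcal Q_h\mathcal Q_h^*$, with the adjoint taken in energy. This is at least the identity, because $\mathcal Q_h$ fixes that complement.

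**Theorem 4.2 (Condition number estimates).** Under Assumptions 1.1 and 4.1, the following bounds hold.

1. If $d=2$ and the partition is locally optimal, then $\kappa\lesssim(1+\ln(H/h))^2$.
2. If $d=2$ and the partition is a balanced minimum-cut partition, then $\kappa\lesssim(1+\ln(H/h))^4$.
3. If $d=3$ and the partition is locally optimal, then $\kappa\lesssim H/h$.

The number of coarse degrees of freedom is $\lesssim N/n$ in cases (1) and (3), and $\lesssim LN/n$ in case (2).

The lower bound holds for a wider class of preconditioners. We allow any *face-wise weighting* $W_Fu_T|_F+(I-W_F)u_{T'}|_F$ with $W_F$ linear, which includes deluxe scaling. We also allow any linear functionals on the coarse faces as constraints, provided $\widetilde{\mathcal A}_h$ is positive definite. Identity (4.1) is unchanged.

**Theorem 4.3 (Lower bound in three dimensions).** Let $\zeta\in(0,1)$ and $\varepsilon\in(0,1/4]$. There is a family of meshes of a cube, satisfying Assumption 1.1 uniformly, with partitions into 27 subdomains and $H/h\to\infty$, such that:

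1. each partition is the unique balanced minimum-cut partition for $P=27$ and $n=N/(27(1-\varepsilon))$;
2. it is also the unique minimiser of $\mathcal J$ for some $n\simeq N$;
3. under Assumption 4.1, every face-wise weighting and every choice of at most $n_0$ constraints give $\kappa\ge c(H/h)^\zeta$.

The constant $c>0$ depends only on $\zeta$, $\varepsilon$, $n_0$, $k$ and the constants in Assumption 4.1.

### 4.2. Proof of Theorem 4.2

Let $\underline u\in\widetilde U_h$, and let $\underline v$ be any broken function with the interface values prescribed in Theorem 3.1. Then $\underline u+\underline v/2$ has the averaged traces, so
$$\|\mathcal Q_h\underline u\|_{\mathcal A}\le\|\underline u+\underline v/2\|_{\mathcal A}\lesssim|\underline u|_{1,h}+|\underline v|_{1,h}.\tag{4.2}$$
For $d=2$, Theorem 3.1 and (4.1) give $\kappa\lesssim(mL)^2$. Cases (1) and (2) then follow from Theorem 2.3.

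For $d=3$, let $c_T$ be a median of the cell means in $T$, and set $U_t=\overline u_t-c_T$. Apply (2.1) to the superlevel sets of $(U^+)^2$ and $(U^-)^2$, and integrate over the levels. With $t(f)$ denoting the cell of $T$ at $f$, this gives
$$\sum_{f\subset\partial T}U_{t(f)}^2+\frac1R\sum_{t\in T}U_t^2\lesssim\sum_{t\sim t'}|U_t-U_{t'}|\,(|U_t|+|U_{t'}|),$$
where $t\sim t'$ ranges over adjacent cells of $T$. By the Cauchy–Schwarz and Young inequalities,
$$\sum_{f\subset\partial T}U_{t(f)}^2+\frac1R\sum_{t\in T}U_t^2\lesssim R\sum_{t\sim t'}|U_t-U_{t'}|^2.\tag{4.3}$$
With (1.1), the face values thus satisfy $\|u_T-c_T\|_{L^2(\partial T)}^2\lesssim R|\underline u_T|_{1,h,T}^2$.

The jump has zero mean on each coarse face $F$, so
$$\|u_{T'}-u_T\|_{L^2(F)}\le\|u_{T'}-c_{T'}\|_{L^2(F)}+\|u_T-c_T\|_{L^2(F)}.$$
Take all the other unknowns of $\underline v$ equal to zero. Then $|\underline v|_{1,h}^2\lesssim R|\underline u|_{1,h}^2$, and (4.2) gives (3).

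Finally, $\Omega$ is covered by $\lesssim N/n$ balls of radius $R$. The count of coarse faces follows from Theorem 2.1 in cases (1) and (3), and from (T3) and planarity in case (2). ∎

### 4.3. Proof of Theorem 4.3

*Step 1: construction.* Fix an odd integer $b\ge\max(5,1/\varepsilon)$ such that $\beta=(b+1)^2/4\ge b^{1+\zeta}$. Note that $\beta<b^2$. Let $\ell=b^\nu$ with $\nu$ large. Divide $\Omega=(0,3\ell)^3$ into unit cubic cells, grouped into 27 blocks of side $\ell$.

We decompose a cube of side $r\ge b$ as follows. Its *plate* is the upper part, of height $r-r/b$. The bottom layer consists of cubes of side $r/b$, indexed by $\{1,\dots,b\}^2$. The $\beta$ cubes with both indices odd are its *children*, and the others form its *lattice*, which is connected.

Apply this decomposition recursively, starting from the central block. The process ends with $\beta^\nu$ unit cubes, called *tips*. We define the subdomains as follows.

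- $T_1$ is the union of all the lattices and one block laterally adjacent to the central block.
- $T_2$ is the union of all the plates and tips.
- The other 25 blocks are subdomains. The one below the central block is $T_3$.

Every subdomain has volume between $(1-1/b)\ell^3$ and $(1+1/b)\ell^3$.

To define the mesh faces, divide each unit square between two cells of the same subdomain into $M$ congruent squares. All other unit squares are single faces. The perfect square $M$ will be chosen independently of $\nu$, so the mesh family is regular.

*Step 2: an isoperimetric estimate.* In this step, constants depend only on $b$. Let $A$ be a set of cells in a subdomain $T$, with $|A|\le|T|/2$. For a region $X$, let $V(X)$ be the area of $\partial A$ in the interior of $X$. We show that
$$\operatorname{area}(\partial A\cap\partial T)+|A|/\ell\lesssim V(T).\tag{4.4}$$

Call the plates, tips, lattices and whole blocks *units*. The units of $T$ form a rooted tree of bounded degree. A unit $X$ of size $r$ is a dilation of one of finitely many connected unions of cubes, and shares an area $\gtrsim r^2$ with its parent $X'$.

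Let $c_X$ be the mean of $\mathbf 1_A$ on $X$. The $BV$ trace and Poincaré inequalities give
$$\|\mathbf 1_A-c_X\|_{L^1(\partial X)}+r^{-1}\|\mathbf 1_A-c_X\|_{L^1(X)}\lesssim V(X),\qquad r^2|c_X-c_{X'}|\lesssim V(X\cup X').$$
Since $\beta<b^2$, the unit $X$ and its descendants have total surface area $\lesssim r^2$ and total volume $\lesssim r^3$. Telescoping to the root, whose mean we call $c$, gives
$$\|\mathbf 1_A-c\|_{L^1(\partial T)}+\ell^{-1}\|\mathbf 1_A-c\|_{L^1(T)}\lesssim V(T).$$
As $\mathbf 1_A$ vanishes on at least half of $T$, we have $\ell^2c\lesssim V(T)$. Together with $\operatorname{area}(\partial T)\lesssim\ell^2$, this proves (4.4).

*Step 3: optimality.* Here $C$ depends only on $b$. Our partition cuts at most $C\ell^2$ faces. Take a competitor, and let $s$ be the number of unit squares that it cuts inside our subdomains.

Round the competitor by giving all the cells of each of our subdomains their most frequent label. Every other label occupies at most half of that subdomain. By (4.4), rounding relabels at most $C\ell s$ cells and lowers the cut by at least $(M-C)s$.

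In the balanced problem, $n=\ell^3/(1-\varepsilon)$ lies between $(1+1/b)\ell^3$ and $4\ell^3/3$, so our partition is admissible. A minimiser has $Ms\le C\ell^2$, so rounding relabels at most $C^2\ell^3/M$ cells. Any two of our subdomains together have at least $8\ell^3/5$ cells. For large $M$, they therefore cannot have the same most frequent label. Rounding thus returns our partition, and minimality forces $s=0$. This proves (1).

For $\mathcal J$, take $n=\sigma\ell^3$, so that $\gamma=\sigma^{-4/3}\ell^{-4}$. Merging any of our subdomains saves at most $C\ell^2$ faces and raises the penalty by at least $\sigma^{-4/3}\ell^2$. Fix $\sigma$ so small that merging increases $\mathcal J$.

Relabelling one cell changes the penalty by at most $2\gamma N$. Hence rounding lowers $\mathcal J$ by at least $(M-C-C\sigma^{-4/3})s$. For large $M$, a minimiser has $s=0$, which proves (2).

*Step 4: the condition number.* Fix $j\ge1$ with $\beta^j>n_0$. The $\beta^j$ cubes of generation $j$ have side $\ell b^{-j}$ and are at least that far apart. Choose Lipschitz cut-off functions $\phi_i$, equal to 1 on these cubes, with separated supports inside $\Omega$ and gradients $\lesssim1/\ell$. Their values at the centroids define elements of $\widehat U_h$.

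Since $\beta^j>n_0$, some $\phi=\sum_iz_i\phi_i$ with $\sum_iz_i^2=1$ is annihilated by all the constraint functionals. It satisfies $\|\phi\|_{\mathcal A}^2\lesssim\ell$. For $a=1,2$, let $\underline u^a$ equal $\phi$ in $T_a$ and zero elsewhere. Then $\underline u^a\in\widetilde U_h$.

Set $\psi^a=\mathcal Q_h\underline u^a$, and let $F_{aa'}$ be the coarse face between $T_a$ and $T_{a'}$. Because the weighting is face-wise,
$$\psi^1+\psi^2=\phi\ \text{ on }F_{12},\qquad\psi^1=0\ \text{ on }F_{23},\qquad\psi^2=0\ \text{ on }F_{13}.$$

Each tip $t$ shares a lateral face $f$ with a cell $t'\in T_1$. The bottom faces of $t$ and $t'$ lie in $F_{23}$ and $F_{13}$, respectively. If $t$ lies in the $i$-th cube, (1.1) gives
$$|z_i|\le|\overline\psi^1_f|+|\overline\psi^2_f|\lesssim|\psi^1|_{1,t}+|\psi^2|_{1,t'}.$$
Each cube contains $\beta^{\nu-j}$ tips. Squaring, summing over the tips and using (4.1), we obtain $\beta^{\nu-j}\lesssim\kappa\,\ell$. Hence $\kappa\gtrsim(\beta/b)^\nu\ge\ell^\zeta$, and $\ell\simeq H/h$ in both problems. ∎

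## 5. Application to discontinuous skeletal methods

### 5.1. Discretisations and agglomerated meshes

Assumption 4.1 is the usual local stability property of HHO methods [5, Chapter 2], and of HDG methods with a penalty of order $h_t^{-1}$ [3]. Theorems 4.2 and 4.3 therefore apply to both families.

Theorem 2.1 is also relevant when a partitioner is used to agglomerate cells into a coarse polytopal mesh. Apply (4.3) to the cell means of $v\in H^1(T)$; its proof holds for $d=2$ as well. Every element $T$ of a locally optimal partition then satisfies
$$\min_{c\in\mathbb R}\Big(\|v-c\|_{L^2(T)}^2+H\|v-c\|_{L^2(\partial T)}^2\Big)\lesssim H^2\|\nabla v\|_{L^2(T)}^2,$$
uniformly in the number of agglomerated cells.

### 5.2. Computing locally optimal partitions

For $d=2$, conditions (1.4) and (1.5) can be enforced in polynomial time from the adjacency graph alone. Condition (1.4) is tested by computing a minimum-quotient cut of each subdomain, which takes polynomial time for planar graphs with unit vertex weights [15]. Condition (1.5) is tested by a minimum source–sink cut, since $q(A)-e(A,T')+2\gamma|A||T'|$ is a cut function plus a term additive in $A$.

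Each violation gives a move that lowers $\mathcal J$, and $\mathcal J$ takes only $O(N^3)$ values. The process therefore ends after polynomially many moves. It can start from any partition, for instance the output of METIS, although it may change the number of parts and balances them only up to a constant factor.

Conditions (1.4) and (1.5) also follow from *subset optimality*, meaning that no subset of a part can profitably be moved to another part or to a new one. This is the property guaranteed in the limit by the iterated Leiden algorithm [17].

Two questions remain open. We do not know whether the exponent 4 in Theorem 4.2(2) is optimal. The meshes of Theorem 4.3 are specially constructed, and we do not know whether a polylogarithmic bound holds for minimum-cut partitions of the ordinary three-dimensional Cartesian grid.

## References

1. S. Badia, J. Droniou, J. Manyer and J. Tushar. Analysis of BDDC preconditioners for non-conforming polytopal hybrid discretisation methods. arXiv:2506.11956, 2025.
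2. S. Badia, J. Droniou and J. Tushar. A discrete trace theory for non-conforming polytopal hybrid discretisation methods. *Found. Comput. Math.*, 2025. arXiv:2409.15863.
3. B. Cockburn, D. A. Di Pietro and A. Ern. Bridging the hybrid high-order and hybridizable discontinuous Galerkin methods. *ESAIM Math. Model. Numer. Anal.* 50, 2016.
4. G. David and S. Semmes. Quasiminimal surfaces of codimension 1 and John domains. *Pacific J. Math.* 183, 1998.
5. D. A. Di Pietro and J. Droniou. *The Hybrid High-Order Method for Polytopal Meshes*. Springer, 2020.
6. R. Diekmann, R. Preis, F. Schlimbach and C. Walshaw. Shape-optimized mesh partitioning and load balancing for parallel adaptive FEM. *Parallel Comput.* 26, 2000.
7. C. R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. *SIAM J. Sci. Comput.* 25, 2003.
8. C. R. Dohrmann, A. Klawonn and O. B. Widlund. Domain decomposition for less regular subdomains: overlapping Schwarz in two dimensions. *SIAM J. Numer. Anal.* 46, 2008.
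9. J. Heinonen and P. Koskela. Quasiconformal maps in metric spaces with controlled geometry. *Acta Math.* 181, 1998.
10. G. Karypis and V. Kumar. A fast and high quality multilevel scheme for partitioning irregular graphs. *SIAM J. Sci. Comput.* 20, 1998.
11. A. Klawonn, O. Rheinbach and O. B. Widlund. An analysis of a FETI-DP algorithm on irregular subdomains in the plane. *SIAM J. Numer. Anal.* 46, 2008.
12. F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.
13. J. Mandel and B. Sousedík. BDDC and FETI-DP under minimalist assumptions. *Computing* 81, 2007.
14. U. Massari and I. Tamanini. On the finiteness of optimal partitions. *Ann. Univ. Ferrara* 39, 1993.
15. J. K. Park and C. A. Phillips. Finding minimum-quotient cuts in planar graphs. *Proc. 25th ACM Symposium on Theory of Computing*, 1993.
16. V. A. Traag, P. Van Dooren and Y. Nesterov. Narrow scope for resolution-limit-free community detection. *Phys. Rev. E* 84, 2011.
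17. V. A. Traag, L. Waltman and N. J. van Eck. From Louvain to Leiden: guaranteeing well-connected communities. *Sci. Rep.* 9, 2019.
18. J. Väisälä. Homeomorphisms of bounded length distortion. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 12, 1987.
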